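\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Xs}{X_\star}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GS}{\operatorname{GS}}
\newcommand{\stat}{\operatorname{stat}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Alternating Least Squares with a Vanishing Ridge: Matrix Sensing at Oversampling Factor One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $n_1\times n_2$ matrix of fixed rank $r$ from $m$ Gaussian measurements by randomly initialized Alternating Least Squares (ALS). For $r=1$, Lee and St\"oger proved convergence when $m\gtrsim(n_1+n_2)\log^4n_2$, and they observed a phase transition in the oversampling factor $m/(n_1+n_2)$. We show that a slowly vanishing ridge penalty places this transition at the smallest possible value, for every shape of the matrix. In rank one, a geometrically decreasing ridge gives $\varepsilon$-accuracy in $O(\log m+\log(1/\varepsilon))$ iterations from $(1+\delta)(n_1+n_2)$ measurements, for any $\delta>0$. For any fixed rank and any bounded condition number, $(1+\delta)r(n_1+n_2)$ measurements suffice if the columns have separate ridge parameters and are added in stages. For square matrices, this is a third of what nuclear norm minimization needs. The same measurements are used in all iterations. The proof uses the Kac--Rice formula to compare the fixed points of ALS with an auxiliary denoising problem.
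\end{abstract}

\section{Introduction}

\subsection{Alternating minimization and the number of measurements}

In matrix sensing, a matrix $\Xs\in\R^{n_1\times n_2}$ of small rank $r$ is to be reconstructed from $m$ linear measurements $y=\A(\Xs)$. The Alternating Least Squares (ALS) method minimizes
\[
\|y-\A(UV^\top)\|^2,\qquad U\in\R^{n_1\times r},\quad V\in\R^{n_2\times r},
\]
over $U$ and over $V$ in turn. Since $\Xs$ has $r(n_1+n_2-r)$ degrees of freedom, the natural measure of efficiency is the \emph{oversampling factor} $m/(r(n_1+n_2))$. No method works with a factor bounded below one. For Gaussian measurements of large square matrices, nuclear norm minimization needs the factor three \cite{CRPW,ALMT}.

Haldar and Hernando \cite{HH}, who proposed ALS for this problem, found in experiments that it succeeds with fewer measurements than the convex method. The known guarantees point in the other direction. Jain, Netrapalli, and Sanghavi \cite{JNS} need a spectral initialization and a small restricted isometry constant. Lee and St\"oger \cite{LS} allow a random initialization, for $r=1$ and an oversampling factor $C\log^4n_2$. They ask whether the logarithms can be removed and whether higher ranks can be treated. In their experiments, the transition from failure to success occurs at factors between one and three, and later for random than for spectral initialization. How small can the oversampling factor of randomly initialized ALS be made?

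\subsection{Our contribution}

We show that it can be made arbitrarily close to one. In the setting of \cite{LS}, we change only one thing in the algorithm: the term $\mu_t\|u\|^2$ or $\mu_t\|v\|^2$ is added to each least-squares problem, with $\mu_t$ decreasing geometrically to zero. Every oversampling factor larger than one then suffices. The same threshold holds for any fixed rank and any bounded condition number if the columns are penalized separately.

Near this threshold $\A$ is far from an isometry on low-rank matrices, so ALS cannot be treated as a small perturbation of its population version. Instead, we follow one branch of its fixed points, from an infinite ridge down to a small ridge. We prove that these fixed points behave like a singular value shrinkage of $\Xs$ plus Gaussian noise, and that all of them attract ALS at a rate independent of the dimension. The branch ends in the region where unregularized ALS converges to $\Xs$.

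\section{Problem formulation}

Let $A_1,\dots,A_m\in\R^{n_1\times n_2}$ have independent $\mathcal N(0,1)$ entries, and set
\[
\A(X):=\Big(\tfrac1{\sqrt m}\ip{A_i,X}\Big)_{i\le m},\qquad y:=\A(\Xs).
\]
The matrix $\Xs$ is deterministic and has rank $r<\min(n_1,n_2)$. We write $s_1(X)\ge s_2(X)\ge\dots$ for singular values. The condition number of $\Xs$ is $s_1(\Xs)/s_r(\Xs)$.

A \emph{schedule} is a sequence of vectors $\mu_t\in[0,\infty)^{k_t}$ with $k_0\le k_1\le\dots\le r$. We denote Gram--Schmidt orthonormalization of the columns by $\GS$. Degenerate cases may be resolved arbitrarily.

\begin{algorithm}[H]
\caption{Alternating Least Squares with a ridge schedule}\label{alg}
\DontPrintSemicolon
\KwIn{$\A$, $y$, and a schedule $(\mu_t)$; initially, $V_0$ has no columns}
\For{$t=0,1,2,\dots$}{
if $V_t$ has fewer than $k_t$ columns, append the missing number of independent standard Gaussian columns and apply $\GS$\;
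$U_{t+1/2}=\operatorname{argmin}_U\|y-\A(UV_t^\top)\|^2+\sum_i\mu_{t,i}\|Ue_i\|^2$\;
$U_{t+1}=\GS(U_{t+1/2})$\;
$V_{t+1/2}=\operatorname{argmin}_V\|y-\A(U_{t+1}V^\top)\|^2+\sum_i\mu_{t,i}\|Ve_i\|^2$\;
$V_{t+1}=\GS(V_{t+1/2})$, \quad $X_{t+1}=U_{t+1}V_{t+1/2}^\top$\;
}
\end{algorithm}

For $k_t=1$ and $\mu_t=0$, this is the algorithm of \cite{LS}. The iterates $X_t$ scale linearly with $y$, so the norm of $\Xs$ need not be known.

\section{Main results}

The first result concerns a single ridge parameter that decays geometrically.

\begin{theorem}[Geometric ridge]\label{thm:1}
Let $r\in\mathbb N$, $\kappa\ge1$, and $\delta>0$. There is $q_0<1$ such that for every $q\in[q_0,1)$ the following holds with a constant $C=C(r,\kappa,\delta,q)$. Let $\Xs$ have rank $r$ and condition number at most $\kappa$, and let
\begin{equation}\label{eq:m1}
m\ge(1+\delta)(n_1+n_2)\,\frac{\|\Xs\|_F^2}{s_r(\Xs)^2}.
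\end{equation}
Run Algorithm~\ref{alg} with $k_t=r$ and $\mu_{t,i}=m^3q^t$. Then, with probability at least $1-C/m$,
\begin{equation}\label{eq:conv}
\|X_t-\Xs\|_F\le\varepsilon\|\Xs\|_F\quad\text{for all }\varepsilon\in(0,1)\text{ and }t\ge C\big(\log m+\log(1/\varepsilon)\big).
\end{equation}
\end{theorem}

For $r=1$, condition \eqref{eq:m1} reads $m\ge(1+\delta)(n_1+n_2)$. More generally, it is the oversampling factor $1+\delta$ whenever the nonzero singular values are equal. The second result reaches this factor for unequal singular values too.

\begin{theorem}[Oversampling factor one for every spectrum]\label{thm:2}
Let $r\in\mathbb N$, $\kappa\ge1$, and $\delta>0$. There are a constant $C=C(r,\kappa,\delta)$ and, for each $m$, a list of at most $C$ schedules with the following property. Let $\Xs$ have rank $r$ and condition number at most $\kappa$, and let
\[
m\ge(1+\delta)\,r(n_1+n_2).
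\]
Then for one schedule in the list, \eqref{eq:conv} holds with probability at least $1-C/m$. This schedule is determined by $n_1/m$, $n_2/m$, and the singular values of $\Xs/\|\Xs\|_F$.
\end{theorem}

The threshold is sharp. If $m<r(n_1+n_2-r)$, then $\A$ almost surely maps the tangent space of the rank-$r$ matrices at $\Xs$ onto $\R^m$ with a nontrivial kernel. By the implicit function theorem, a continuum of rank-$r$ matrices then fits the data.

The singular values need not be known in Theorem~\ref{thm:2}. One can set aside $\lceil\sqrt m\rceil$ measurements, run each schedule for $t$ iterations on the others (applying the theorem with $\delta/2$), and keep the output with the smallest residual on the reserved measurements. By $\chi^2$ concentration, its error is at most twice the smallest error, with probability $1-Ce^{-c\sqrt m}$.

\section{Related Work and Discussion}

\textbf{Alternating Least Squares:} Besides \cite{JNS,LS}, there are sharp predictions for rank-one ALS with fresh samples in each step \cite{CLP}, and a state evolution for iterations built from convex subproblems that reuse the data \cite{CCPV}. We know of no published guarantee under which ALS, with any initialization or penalty, recovers square matrices from fewer measurements than nuclear norm minimization. The ingredients of Algorithm~\ref{alg} are not new. Ridge penalties with warm starts are common in practice \cite{HMLZ}, and the rank is increased in stages in \cite{HH,JNS}. A very large ridge turns ALS into a noisy power method \cite{HP}, much as a small initialization does for gradient descent \cite{SS}.

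\textbf{Other non-convex methods:} Factorized gradient descent \cite{SZ}, scaled gradient descent \cite{LH}, and Riemannian Gauss--Newton \cite{WCXY} are known to succeed with a number of measurements linear in $r(n_1+n_2)$. These results give the order of the sample size, not the threshold. Recovery near the degrees-of-freedom limit was observed in \cite{XW}. For approximate message passing, it was predicted by the replica method in \cite{SSZ}, and by state evolution together with simulations in \cite{RG}. A rigorous state evolution for non-separable denoisers, with $m$ proportional to the ambient dimension, is given in \cite{BMN}. The idea that singular value shrinkage can bring the threshold down to $r(n_1+n_2)$ is due to Romanov and Gavish \cite{RG}, and it guides our choice of schedules.

\textbf{Kac--Rice methods:} The Kac--Rice formula has been used to locate critical points of the TAP free energy and to prove local convexity there \cite{FMM,CFM}. It has also been applied to empirical risks \cite{AMS,MBB}. Our stability condition $\mathsf T_2<1$ below is of de Almeida--Thouless type. A condition of this type, and the idea of changing a penalty gradually, appear in the replica analysis of sparse recovery in \cite{SO}.

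\section{Proof ideas and the auxiliary denoising problem}

\subsection{Notation}

We normalize $\|\Xs\|_F=1$ and write $H:=\A^*\A$ and $N:=n_1n_2$. For matrices and operators, $\|\cdot\|$ is the spectral norm. The \emph{parameter} of an instance is $(n_1/m,n_2/m,s_1(\Xs),\dots,s_r(\Xs))$. We fix a reference value $(\alpha_1,\alpha_2,\sigma_1,\dots,\sigma_r)$ of the parameter with
\[
\alpha_1,\alpha_2\ge0,\qquad\gamma:=\alpha_1+\alpha_2<1/r,\qquad\sigma_r>\sigma_{r+1}:=0.
\]
Constants $C,c>0$ may depend on the reference value and on the compact sets introduced below, but never on $m,n_1,n_2$.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$, it has probability at least $1-e^{-cm}$ whenever $m$ is large enough and the parameter is close enough to the reference value. By a net argument, w.o.p.\ $\|\A(uv^\top)\|\le C$ for all unit vectors $u,v$. Hence we may assume that
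\begin{equation}\label{eq:bounded}
\|\A(Z)\|\le C\sqrt{\operatorname{rank}Z}\,\|Z\|_F,\qquad\|\A^*(\rho)\|\le C\|\rho\|\qquad\text{for all }Z,\rho.
\end{equation}

\subsection{First-order conditions}

A \emph{block structure} is a partition of $\{1,\dots,k\}$, $k\le r$, into intervals such that $\sigma_i>\sigma_{i+1}$ whenever $i$ ends a block. \emph{Weights} are numbers $1>w_1\ge\dots\ge w_k\ge0$ that are equal within a block and different in different blocks. We put $w_i=0$ for $i>k$. A matrix with singular value decomposition $M=\sum_is_iu_iv_i^\top$ is \emph{separated} if $s_i>s_{i+1}$ whenever $i$ ends a block. For such $M$ let
\[
\eta_w(M):=\sum_iw_is_iu_iv_i^\top,\qquad\Phi_w(M):=\frac12\sum_iw_is_i^2,\qquad J:=D\eta_w(M),\qquad\Delta:=\Xs-\eta_w(M).
\]
For $b>0$ consider the equation
\begin{equation}\label{eq:sol}
M=X+bB,\qquad\text{where }X=\eta_w(M),\quad B=\A^*(y-\A(X))=H\Delta.
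\end{equation}
It gives $Bv_i=\mu_iXv_i$ and $B^\top u_i=\mu_iX^\top u_i$ for all $i$ with $w_i>0$, where
\begin{equation}\label{eq:mu}
\mu_i=\frac{1-w_i}{bw_i},\qquad\text{that is,}\qquad\omega_i:=\frac1{1+\mu_i}=\frac{bw_i}{1-w_i+bw_i}.
\end{equation}
These are the normal equations of both steps of Algorithm~\ref{alg}. So a solution of \eqref{eq:sol} describes a fixed point of ALS. We use $\omega$ as the ridge parameter, because the value $\omega_i=0$ of an infinite ridge will cause no singularity. The stability of the fixed point is governed by the operator
\[
Q:=I-J+bJ^{1/2}HJ^{1/2},
\]
which is a preconditioned Hessian of the penalized loss. We keep track of the vector
\[
\stat(M,w):=\Big(s_1,\dots,s_{r+1},\ \|\Delta\|_F^2,\ \tfrac1m\tr J,\ \tfrac1m\tr J^2,\ \ip{\Delta,J\Delta}\Big).
\]
The three lemmas of this section are proved in Appendix~\ref{app:denoise}.

\begin{lemma}\label{lem:J}
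On separated matrices, $\eta_w=\nabla\Phi_w$ is smooth. Suppose, by symmetry, that $n_1\ge n_2$. Then $J$ has an eigenbasis that depends only on the singular vectors of $M$. Its eigenvalues are $w_i$ with multiplicity $n_1-n_2+1$, for $i\le n_2$, and
\[
\frac{w_is_i+w_js_j}{s_i+s_j},\qquad\frac{w_is_i-w_js_j}{s_i-s_j}\qquad(i<j\le n_2),
\]
read as $w_i$ if $w_i=w_j$. Thus $J\succeq0$. Its range lies in $T:=\{\sum_{i\le k}(u_ia_i^\top+a_i'v_i^\top)\}$, where $a_i,a_i'$ are arbitrary vectors, and equals $T$ if $w_k>0$. If $\|M\|\le C$ and the gaps at the ends of the blocks are at least $c$, then $\|J\|\le C$. Moreover, $\eta_w$, $J$, and $\stat$ are then $C$-Lipschitz on a $c$-neighborhood of $(M,w)$, with $M$ measured in the spectral norm.
\end{lemma}

\subsection{Analysis of the auxiliary problem}

We will show that the relevant solutions of \eqref{eq:sol} have the same statistics as $\Xs+\sqrt{x/m}\,G$, where $G$ is a standard Gaussian matrix and $x>0$ is a suitable noise level. Put
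\[
S:=\gamma x,\qquad P:=\alpha_1\alpha_2x^2\le S^2/4,\qquad
z_i^2:=\begin{cases}\sigma_i^2+S+P/\sigma_i^2&\text{if }\sigma_i^4>P,\\ S+2\sqrt P&\text{otherwise.}\end{cases}
\]
For $i\le r$ let
\[
d_i:=S+2P/\sigma_i^2,\qquad\mathsf R_i:=(1-w_i)^2\sigma_i^2+w_i^2S+w_i(2+w_i)P/\sigma_i^2.
\]
If $\sigma_k^4>P$, define $\pred(x,w):=(z_1,\dots,z_{r+1},\mathsf R,\mathsf T_1,\mathsf T_2,\mathsf K)$ by
\begin{align*}
\mathsf R&:=\sum_{i\le r}\mathsf R_i,&\mathsf T_1&:=\frac1x\sum_{i\le k}w_id_i,\\
\mathsf K&:=\sum_{i\le k}w_i\Big(\mathsf R_i+\frac{3P}{\sigma_i^2}\Big),&\mathsf T_2&:=\frac1x\sum_{i\le k}w_i^2\Big(d_i+\frac{4Pz_i^2}{\sigma_i^4-P}\Big).
\end{align*}
In this case $z_i>z_{i+1}$ whenever $i$ ends a block.

\begin{lemma}\label{lem:spike}
For every $\tau>0$, w.o.p.\ $|\stat(\Xs+\sqrt{x/m}\,G,w)-\pred(x,w)|\le\tau$. The constants are uniform for $(x,w)$ in a compact set on which $x>0$ and $\sigma_k^4>P$.
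\end{lemma}

\subsection{Admissible weights}

The noise level $x$ and the number $b$ will be determined by
\begin{equation}\label{eq:state}
\mathsf R(x,w)=x,\qquad\mathsf T_1(x,w)=1-1/b.
\end{equation}
These equations show why a ridge helps. Without shrinkage, $\mathsf R=r\gamma x+3\alpha_1\alpha_2x^2\sum_i\sigma_i^{-2}$. For square matrices with $r\gamma$ close to one, this exceeds $x$ unless $x$ is already small. Enough shrinkage compensates for the quadratic term. We call the weights \emph{admissible} if
\begin{equation}\label{eq:adm}
(1-w_i)\sigma_i^2>\gamma\,\mathsf D(w)\quad\text{for all }i\le k,\qquad\text{where }\mathsf D(w):=\sum_{l\le r}(1-w_l)\sigma_l^2.
\end{equation}

\begin{lemma}\label{lem:state}
For admissible $w$, the equations \eqref{eq:state} have a solution $x(w)\in(0,\mathsf D(w)]$, $b(w)\in[1,\infty)$ that depends smoothly on $w$ and has the following properties.
\begin{itemize}
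\item[(a)] $\sigma_k^4>P$, $\mathsf T_2<1$, and $\mathsf K<\mathsf R$.
\item[(b)] Fix $\omega$, and regard $w$ as a function of $b$ through \eqref{eq:mu}. Then the system \eqref{eq:state} has an invertible Jacobian with respect to $(x,b)$ at this solution.
\end{itemize}
\end{lemma}

Let $\omega(w)$ be given by \eqref{eq:mu} with $b=b(w)$. A \emph{solution for $w$} is a solution of \eqref{eq:sol} with $b=b(w)$. It is \emph{$\tau$-typical} if
\[
|\stat(M,w)-\pred(x(w),w)|\le\tau\qquad\text{and}\qquad\big|b^2\|\A(\Delta)\|^2-x(w)\big|\le\tau.
\]
A solution that depends on $\A$ is \emph{typical} if, for every $\tau>0$, w.o.p.\ it is defined and $\tau$-typical. The main step of the proof shows that a roughly typical solution must be typical and stable. This allows us to move along a curve of admissible weights without accumulating errors.

\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}

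In this section, $\W$ denotes a compact set of admissible weights with a common block structure.

\subsection{Concentration and stability of solutions}

We need one fact on Wishart matrices, which is proved in Appendix~\ref{app:wishart}.

\begin{lemma}\label{lem:wishart}
For $C_0\ge1$ there are $c_1\in(0,1)$ and $C,c>0$ such that the following holds for large $m$. Let $b\in[1/C_0,C_0]$, and let $\Sigma\succeq0$ be an $N\times N$ matrix with
\[
\|\Sigma\|\le C_0,\quad\operatorname{rank}\Sigma\le C_0m,\quad\tfrac1m\tr\Sigma^2\le1-\tfrac1{C_0},\quad\big|\tfrac1m\tr\Sigma-1+\tfrac1b\big|\le c.
\]
Let $W\in\R^{(m-1)\times N}$ have independent $\mathcal N(0,1/m)$ entries. Put $Q_0:=I-\Sigma+b\Sigma^{1/2}W^\top W\Sigma^{1/2}$ and $\Theta:=\prod_i\max(|\lambda_i(Q_0)|,c_1)$. Then $Q_0\succeq c_1I$ with probability at least $1-e^{-cm}$, and
\[
(\E\Theta^2)^{1/2}\le C\sqrt m\,\exp\big(m(\log b-1+1/b)\big).
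\]
\end{lemma}

\begin{proposition}\label{prop:KR}
There are $\tau_0,c_0>0$, depending on $\W$, such that the following holds for every $w^\circ\in\W$ and every $\tau>0$. W.o.p., every $\tau_0$-typical solution for $w^\circ$ is $\tau$-typical and satisfies $Q\succeq c_0I$.
\end{proposition}

\begin{proof}
Write $x^\circ=x(w^\circ)$ and $b^\circ=b(w^\circ)$. We keep $\omega=\omega(w^\circ)$ fixed and let $w$ depend on $b$ through \eqref{eq:mu}. First $\tau_0$ is chosen small in terms of $\W$. Then $\tau_1\gg\tau_2\gg\tau_3>0$ are chosen small, in this order. For any separated $M$ put
\begin{gather*}
B:=\frac{M-\eta_w(M)}b,\qquad Y:=M-\Xs=bB-\Delta,\qquad x:=b^2\ip{B,\Delta},\\
\nu:=\frac{\|\Delta\|_F^2}x,\qquad a:=\frac{\tr J^2}m,\qquad\zeta:=\frac{\tr J}m-1+\frac1b.
\end{gather*}
These are functions of $M$ and $b$ that do not involve $\A$. The matrix $M$ solves \eqref{eq:sol} if and only if $H\Delta=B$, and then $x=b^2\|\A(\Delta)\|^2$.

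\medskip\noindent\textbf{Step 1 (Adjusting $b$):}
Let $X+b^\circ B$ be a $\tau_0$-typical solution. For $b$ near $b^\circ$, the matrix $M_b:=X+bB$ has the same singular vectors and solves \eqref{eq:sol} for $(b,w(b))$. By Lemma~\ref{lem:J}, each nonzero eigenvalue of $J$ at $M_b$ has the form $\lambda=1/(1+b\chi)$, with $\chi$ independent of $b$. Therefore
\begin{equation}\label{eq:db}
\frac{d(b\lambda)}{db}=\lambda^2,\qquad\frac{d(b\zeta)}{db}=a-1\le-c,
\end{equation}
where the inequality follows from Lemma~\ref{lem:state}(a). Since $|\zeta|\le\tau_0$ at $b^\circ$, the function $\zeta$ has a zero within $C\tau_0$ of $b^\circ$. So there is a fixed finite grid in $[b^\circ-C\tau_0,b^\circ+C\tau_0]$ such that, for some $b$ in the grid, $M_b$ belongs to
\[
\mathcal R_b:=\big\{M:\ |\stat(M,w)-\pred(x^\circ,w^\circ)|+|x-x^\circ|\le C\tau_0,\ |\zeta|\le\tau_3\big\}.
\]
On this set, by Lemma~\ref{lem:state}(a),
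\begin{equation}\label{eq:region}
a\le1-c,\qquad\ip{\Delta,J\Delta}\le(1-c)\|\Delta\|_F^2,\qquad|\nu-1|\le C\tau_0.
\end{equation}
In Steps 2 and 3 we fix one $b$ in the grid.

\medskip\noindent\textbf{Step 2 (The expected number of solutions):}
Let $\varphi_x$ be the density of $\mathcal N(0,\frac xmI_N)$. We claim that for measurable $\mathcal E\subset\mathcal R_b$,
\begin{equation}\label{eq:count}
\E\,\#\{\text{solutions in }\mathcal E\}\le C\sqrt m\int_{\mathcal E}\varphi_x(Y)\exp\Big(\frac m2(\nu-1-\log\nu)\Big)\,dM.
\end{equation}
We also claim that the bound gains a factor $e^{-cm}$ if we only count solutions with $Q\not\succeq2c_0I$.

Consider the smooth map $\mathcal F(M,\A)=B-H\Delta$. At a zero we have $\rho:=\A(\Delta)\ne0$. The derivative of $H\Delta$ with respect to $\A$ in the direction $\rho\ip{Z,\cdot}/\|\rho\|^2$ is $Z+B\ip{Z,\Delta}/\|\rho\|^2$. This is an invertible function of $Z$, because $\ip{B,\Delta}=\|\rho\|^2$. So the zeros of $\mathcal F$ form a manifold, and by Sard's theorem almost every $\A$ has only nondegenerate solutions. The coarea formula, applied to the two projections of this manifold \cite[Chapter~13]{BCSS}, gives the Kac--Rice identity
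\[
\E\sum_{M\in\mathcal E:\,\mathcal F=0}\psi(M,\A)=\int_{\mathcal E}p_\Delta(B)\ \E\big[\psi(M,\A)\,|\det D_M\mathcal F|\ \big|\ H\Delta=B\big]\,dM
\]
for measurable $\psi\ge0$. Here $p_\Delta$ is the density of $H\Delta$. Since $D_M\mathcal F=(I-J)/b+HJ$, we have $\det D_M\mathcal F=b^{-N}\det Q$.

To compute the density, note that $\ip{H\Delta,\Delta}=\|\rho\|^2$ has the law of $\|\Delta\|_F^2\chi^2_m/m$. Given $\rho$, the part of $H\Delta$ orthogonal to $\Delta$ is Gaussian with variance $\|\rho\|^2/m$ in each direction. We multiply the two densities at $\|\rho\|^2=x/b^2$ and use Stirling's formula. Since $\|Y\|_F^2=\|bB\|_F^2-2x/b+\nu x$, we obtain
\begin{equation}\label{eq:density}
\begin{aligned}
p_\Delta(B)&\le C(b^2\nu)^{-m/2}e^{m/2}\,b^N\varphi_x(bB)\\
&=Cb^N\varphi_x(Y)\exp\Big(m\Big[\frac{\nu+1-\log\nu}2-\log b-\frac1b\Big]\Big).
\end{aligned}
\end{equation}

For the determinant, split the range of $\A$ into the line through $\rho$ and its complement. This shows that, given $H\Delta=B$, the operator $H$ has the law of
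\[
\frac{b^2}xB\otimes B+\Pi W^\top W\Pi,
\]
where $\Pi$ projects onto $\Delta^\perp$ and $W$ is as in Lemma~\ref{lem:wishart}. Put
\[
f:=J^{1/2}\Delta/\|\Delta\|_F,\qquad F:=(I-f\otimes f)^{-1/2},\qquad\Sigma:=F(J-f\otimes f)F=FJ^{1/2}\Pi J^{1/2}F.
\]
By \eqref{eq:region}, $I\preceq F\preceq CI$. Since $F(I-J)F=I-\Sigma$, the operator $FQF$ has the law of $Q_0+g\otimes g$ with $g=\sqrt{b^3/x}\,FJ^{1/2}B$. We have $\|g\|_F\le C$, because $\|B\|\le C$ and all matrices in $T$ have rank at most $2k$. The difference $\Sigma-J$ has bounded norm and rank at most two, so Lemma~\ref{lem:wishart} applies. If $Q_0\succeq c_1I$, then $Q\succeq2c_0I$ for a suitable $c_0$. In all cases,
\[
|\det Q|\le|\det Q_0+\ip{g,\operatorname{adj}(Q_0)g}|\le C\Theta.
\]
Both claims now follow from \eqref{eq:density}, Lemma~\ref{lem:wishart}, and the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step 3 (A change of variables):}
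The exponent in \eqref{eq:count} is nonnegative, so it has to be offset by the Gaussian factor. Split $\mathcal R_b$ into polynomially many cells, on each of which
\[
x\le x'\le(1+1/N)x\qquad\text{and}\qquad|\theta-(\nu-1)/2|\le1/m
\]
for fixed numbers $x'$ and $\theta$. On a cell we have $\varphi_x\le2\varphi_{x'}$.

The map $M\mapsto M-\theta\eta_w(M)$ multiplies $s_i$ by $1-\theta w_i$. Since $|\theta|\le C\tau_0$, it preserves the order of the blocks. Hence $M\mapsto Y+\theta\Delta$ is injective on the cell. Its Jacobian is
\[
\det(I-\theta J)=\exp\big(-\theta\tr J-\tfrac12\theta^2am+O(|\theta|^3m)\big).
\]
From $\ip{Y,\Delta}=x(1/b-\nu)$ we get
\[
\varphi_x(Y)=\varphi_x(Y+\theta\Delta)\exp\big(m[\theta(1/b-\nu)+\theta^2\nu/2]\big).
\]
Now insert $\nu=1+2\theta+O(1/m)$. The integrand in \eqref{eq:count} is at most $C\varphi_{x'}(Y+\theta\Delta)\det(I-\theta J)\,e^{mE}$, where
\[
E=\theta^2+\theta(\zeta-2\theta)+\frac{1+a}2\theta^2+O(|\theta|^3)=-\frac{1-a}2\theta^2+\theta\zeta+O(|\theta|^3).
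\]
The function $\varphi_{x'}(Y+\theta\Delta)\det(I-\theta J)$ has integral at most one over the cell. If $|\nu-1|\ge\tau_2$, then $E\le-c\tau_2^2$, by \eqref{eq:region} and the choice of $\tau_0$ and $\tau_3$. So w.o.p.\ there is no solution with $|\nu-1|\ge\tau_2$.

Where $|\nu-1|<\tau_2$, the integrand in \eqref{eq:count} is at most $2\varphi_{x'}(Y)e^{m\tau_2^2}$. By Lemma~\ref{lem:spike}, the part of a cell on which $|\stat(M,w)-\pred(x,w)|>\tau_1$ has Gaussian measure at most $e^{-c(\tau_1)m}$. Solutions with $Q\not\succeq2c_0I$ carry the factor $e^{-cm}$ from Step 2. For small $\tau_2$, we conclude that w.o.p.\ every solution in $\mathcal R_b$ satisfies
\begin{equation}\label{eq:good}
|\nu-1|<\tau_2,\qquad|\stat(M,w)-\pred(x,w)|\le\tau_1,\qquad Q\succeq2c_0I.
\end{equation}

\medskip\noindent\textbf{Step 4 (Returning to $b^\circ$):}
Take a union bound over the grid and apply \eqref{eq:good} to the matrix $M_b$ of Step 1. Together with $|\zeta|\le\tau_3$, it shows that $(x,b)$ satisfies \eqref{eq:state} up to an error $C\tau_1$. This pair lies within $C\tau_0$ of $(x^\circ,b^\circ)$. By Lemma~\ref{lem:state}(b) and the inverse function theorem, applied uniformly on $\W$,
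\[
|x-x^\circ|+|b-b^\circ|\le C\tau_1.
\]
By Lemma~\ref{lem:J}, the original solution is therefore $C\tau_1$-typical. By \eqref{eq:db} and \eqref{eq:bounded}, the operator $Q$ changes by at most $C|b-b^\circ|$ when $b$ is replaced by $b^\circ$. Choosing $\tau_1$ small completes the proof.
\end{proof}

\subsection{Local behavior of the ALS map}

A \emph{frame} is a matrix with $k$ orthonormal columns. Two frames are identified if their corresponding blocks of columns have the same spans. Let $\dist(V,V')$ be the sum of the Frobenius distances between the projections onto these spans. The frames near $\hat V$ can be written uniquely as $\GS(\hat V+\Omega)$, where the $j$-th block of $\Omega$ is orthogonal to the first $j$ blocks of $\hat V$. We take derivatives in this chart. In it, $\dist$ is equivalent to the Frobenius distance, with constants depending only on $r$. The \emph{frame of a solution} $M$ is $(v_1,\dots,v_k)$.

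For $\omega$ constant on blocks, one iteration of Algorithm~\ref{alg} defines a map $\Psi_\omega$ on frames. At $\omega_i=0$ it is defined by continuity; see \eqref{eq:normal}. We call a fixed point $\hat V$ of $\Psi_\omega$ \emph{regular} if the outputs of each half-step, as functions of the incoming frame, $\omega$, and $y$, have first and second derivatives bounded by $C$ on a $c$-neighborhood. We call it \emph{contracting} if, in addition, $D\Psi_\omega(\hat V)$ has operator norm at most $1-c$ for some norm within a factor $C$ of $\|\cdot\|_F$. Such a norm exists if $\|(D\Psi_\omega(\hat V))^t\|\le C(1-c)^t$ for all $t$.

For a contracting $\hat V$, the contraction principle gives $\varrho>0$, $\lambda<1$, and $C$, depending only on these constants, with the following two properties.
\begin{itemize}
\item[(C1)] Suppose that $\dist(V_0,\hat V)\le\varrho$, and that $\dist(V_{t+1},\Psi_\omega(V_t))\le\epsilon_t\le\varrho$ as long as $V_t$ stays in the neighborhood. Then
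\[
\dist(V_t,\hat V)\le C\lambda^t\dist(V_0,\hat V)+C\sum_{s<t}\lambda^{t-s}\epsilon_s.
\]
Iterations with parameters $\omega_t$ near $\omega$ satisfy the hypothesis with $\epsilon_t=C|\omega_t-\omega|$.
\item[(C2)] For $|\omega'-\omega|\le\varrho$, the map $\Psi_{\omega'}$ has a fixed point that is $C$-Lipschitz in $\omega'$, equals $\hat V$ at $\omega$, and is contracting with uniform constants.
\end{itemize}

The next lemma is deterministic, given \eqref{eq:bounded}. It is proved in Appendix~\ref{app:als}. We take $\tau_0$ small enough that the gaps of $\tau_0$-typical solutions are at least $c$.

\begin{lemma}\label{lem:als}
Let $M$ be a $\tau$-typical solution for $w\in\W$, with $\tau\le\tau_0$, and let $\hat V$ be its frame.
\begin{itemize}
\item[(a)] $\hat V$ is a regular fixed point of $\Psi_{\omega(w)}$.
\item[(b)] Let $w'\in\W$ with $w'_k>0$, and let $V'$ be a fixed point of $\Psi_{\omega(w')}$. If $h:=|w'-w|+\dist(V',\hat V)\le c$, then $V'$ is the frame of a $(\tau+Ch)$-typical solution for $w'$.
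\item[(c)] If $w_k\ge c'$ and $Q\succeq c'I$, then $\hat V$ is contracting, with constants depending on $c'$.
\end{itemize}
Parts (a) and (c) also hold for $M=\Xs$ with one block, $k=r$, and $w_i=b=\omega_i=1$, provided that $Q\succeq c'I$.
\end{lemma}

\subsection{Phase 1: From random columns to the start of a branch}

For $k=0$ we have $x=b=1$, and $M=\A^*(y)$ solves \eqref{eq:sol}. It has the law of $\|y\|^2\Xs+\|y\|m^{-1/2}(G-\ip{G,\Xs}\Xs)$, with $G$ independent of $y$. Hence it is typical by Lemma~\ref{lem:spike}. This is our starting point, and the next proposition adds a block of columns.

\begin{proposition}\label{prop:phase1}
Let $M$ be a typical solution for admissible weights $w$, and suppose that its frame $\hat V_{\rm old}$ is w.o.p.\ contracting, or that $k=0$. Suppose that $w$ remains admissible when a block $\{k+1,\dots,k'\}$ of weight zero is added. Then the enlarged frame $\hat V=(\hat V_{\rm old},\hat V_{\rm new})$ of $M$ is w.o.p.\ contracting.

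Moreover, suppose that the algorithm is within $m^{-2}$ of $\hat V_{\rm old}$ and appends $k'-k$ random columns. Let it perform at least $C\log m$ iterations, with the parameter $\omega(w)$ on the old columns and ridges of at least $m^2$ on the new ones. Then, with probability at least $1-C/m$, it ends within $Cm^{-2}$ of $\hat V$.
\end{proposition}

\begin{proof}
By admissibility and typicality, $s_{k'}(M)-s_{k'+1}(M)\ge c$. So $M$ is a typical solution for the enlarged block structure, and $\hat V$ is regular by Lemma~\ref{lem:als}(a). Put $B_\perp:=b^{-1}\sum_{i>k}s_iu_iv_i^\top$.

When $\omega$ vanishes on the new block, the old blocks evolve by the old map. If they equal $\hat V_{\rm old}$, the new block is mapped to the span of $B_\perp^\top B_\perp V_{\rm new}$. Thus $D\Psi_\omega(\hat V)$ is bounded and block triangular. One diagonal block is the old derivative, and the other has norm at most $(s_{k'+1}/s_{k'})^2\le1-c$. Its powers decay geometrically, which proves the first claim.

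Now let the new ridges be at least $m^2$. In each half-step the residual has norm at most $\|y\|$, by comparison with the zero matrix. The normal equations and \eqref{eq:bounded} then show that the new columns of the minimizer are $O(m^{-2})$. So the old columns solve the old problem with $y$ perturbed by $O(m^{-2})$. By regularity and (C1), the old blocks and the residual stay within $O(m^{-2})$ of their values at the fixed point. Consequently, the new block of $U$ spans $B_\perp V_{\rm new}+O(m^{-2})$. The same holds for the other half-step, with $B_\perp^\top$.

Let $\phi$ be the largest principal angle between the new block and the leading $(k'-k)$-dimensional singular subspace of $B_\perp$. The appended Gaussian matrix $G'$ satisfies $\|G'\|\le C\sqrt m$ and $s_{\min}(\hat V_{\rm new}^\top G')\ge1/m$ with probability $1-C/m$. Then $\cos\phi\ge cm^{-3/2}$ initially. As long as this bound holds, a half-step produces an angle $\phi'$ with
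\[
\tan\phi'\le\frac{s_{k'+1}\sin\phi+Cm^{-2}}{s_{k'}\cos\phi-Cm^{-2}}\le(1-c)\tan\phi+Cm^{-2}.
\]
So the bound persists, and $\tan\phi\le Cm^{-2}$ after $C\log m$ iterations.
\end{proof}

\subsection{Phase 2: Following the branch}

A \emph{stage} is a continuous curve $w(p)$, $0\le p\le1$, of admissible weights with a fixed block structure, such that $w_k(0)=0$ and $w_k(p)>0$ for $p>0$. We write $\omega(p)$ for $\omega(w(p))$.

\begin{proposition}\label{prop:phase2}
Let $M_0$ be a typical solution for $w(0)$ whose frame $\hat V_0$ is w.o.p.\ contracting. For every $\varrho'>0$ there are a partition $0=p_0<\dots<p_\ell=1$, an integer $t_0$, and a typical solution $M_\ell$ for $w(1)$ such that the following holds w.o.p.

The frame $\hat V_\ell$ of $M_\ell$ is contracting, with constants independent of $\varrho'$. Suppose that the algorithm starts within distance $c$ of $\hat V_0$ and, for $j=0,\dots,\ell-1$ in turn, performs at least $t_0$ iterations with parameters in $\omega([p_j,p_{j+1}])$. Then it ends within $\varrho'$ of $\hat V_\ell$.
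\end{proposition}

\begin{proof}
Let $\W$ be the image of the curve. Apply (C2) and Lemma~\ref{lem:als}(b) at $\hat V_0$. We obtain $p_*>0$ and, for $p\le p_*$, uniformly contracting fixed points of $\Psi_{\omega(p)}$. They are Lipschitz in $\omega(p)$ and are frames of $\tau_0$-typical solutions. On $[p_*,1]$, the weight $w_k$ is bounded below. So Lemma~\ref{lem:als}(c) applies there with uniform constants to every $\tau_0$-typical solution with $Q\succeq c_0I$.

With these constants fixed, take a small $h>0$. Choose a partition containing $p_*$ such that $w$ and $\omega$ vary by at most $h$ on each interval. For $p_j\le p_*$, let $M_j$ be the solution just found. It is typical by Proposition~\ref{prop:KR}.

Suppose that $p_j\ge p_*$ and that a typical $M_j$ has been constructed. By Proposition~\ref{prop:KR} and Lemma~\ref{lem:als}(c), its frame $\hat V_j$ is w.o.p.\ contracting. By (C2), the map $\Psi_{\omega(p_{j+1})}$ has a fixed point $\hat V_{j+1}$ within $Ch$ of $\hat V_j$. By Lemma~\ref{lem:als}(b), this is w.o.p.\ the frame of a $(\tau_0/2+Ch)$-typical solution $M_{j+1}$. If $Ch\le\tau_0/2$, Proposition~\ref{prop:KR} shows that $M_{j+1}$ is typical. The induction has a number of steps independent of $m$.

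All $\hat V_j$ thus satisfy (C1) with the same $\varrho,\lambda,C$, and consecutive ones are within $Ch$ of each other. If the $j$-th group of iterations starts within $\varrho$ of $\hat V_j$, it ends within $C\lambda^{t_0}+Ch$ of $\hat V_{j+1}$. This is at most $\min(\varrho,\varrho')$ for small $h$ and large $t_0$.
\end{proof}

\subsection{Phase 3: Linear convergence to the ground truth}

\begin{proposition}\label{prop:phase3}
There are $\varrho_\star>0$ and $\lambda<1$ such that the following holds w.o.p. Suppose that $V_{t_1}$ has $r$ columns and that its span is within $\varrho_\star$ of the row space of $\Xs$. Suppose also that for $t\ge t_1$ all columns have the same ridge $\mu_t\le\varrho_\star$. Then
\[
\|X_{t+1}-\Xs\|_F\le C\lambda^{t-t_1}+C\sum_{s=t_1}^t\lambda^{t-s}\mu_s\qquad\text{for all }t\ge t_1.
\]
\end{proposition}

\begin{proof}
Take $M=\Xs$, one block, and $w_i=b=1$. Then $J$ is the orthogonal projection onto the deterministic space $T$, whose dimension is at most $r(n_1+n_2)$. Since $r\gamma<1$, the smallest singular value of the Gaussian matrix $\A|_T$ is w.o.p.\ at least $(1-\sqrt{r\gamma})/2$. Hence $Q\succeq cI$, and the frame of $\Xs$ is contracting by Lemma~\ref{lem:als}. The claim follows from (C1) and regularity.
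\end{proof}

\subsection{Finishing the proofs}

Let $\hat V$ be the frame of a $\tau$-typical solution for $w$, with $k=r$. Then
\begin{equation}\label{eq:end}
\|\Xs(I-\hat V\hat V^\top)\|_F^2\le\|\Delta\|_F^2\le\mathsf D(w)+\tau.
\end{equation}
So the span of $\hat V$ is within $\varrho_\star/2$ of the row space of $\Xs$ once $\mathsf D(w)$ and $\tau$ are small.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix a reference value with $\sigma_1\le\kappa\sigma_r$ and $(1+\delta)\gamma\le\sigma_r^2$. Use the single block $\{1,\dots,r\}$, with a common weight $w\in[0,1)$. Then $\mathsf D=1-w$, so \eqref{eq:adm} holds. Let $w$ increase from $0$ to a value so close to one that \eqref{eq:end} applies and $\mu\le(1-w)/w\le\varrho_\star$. This is a stage.

By Lemma~\ref{lem:state}(b), the value of $\omega$ locally determines $(x,b)$, and hence $w$. So the continuous function $\omega(w)$ is locally injective. As $\omega(0)=0$, it is strictly increasing.

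Consider the schedule $\mu_t=m^3q^t$, with $q$ close enough to one and $m$ large. It stays above $m^2$ for as long as Proposition~\ref{prop:phase1} requires. Afterwards, $\omega_t$ passes through the intervals $\omega([p_j,p_{j+1}])$ of Proposition~\ref{prop:phase2} in order, and spends at least $t_0$ iterations in each. It leaves the last one at a time $t_1=O(\log m)$. With $\varrho'=\varrho_\star/2$, Proposition~\ref{prop:phase3} applies from then on and gives \eqref{eq:conv}.

The events on $\A$ that we used do not involve $q$. So the argument works for all parameters in a neighborhood of the reference value, and this neighborhood does not depend on $q$. The reference values under consideration form a compact set, and a finite subcover gives uniform $q_0$ and $C$. Enlarging $C$ covers small $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Fix a reference value with $\sigma_1\le\kappa\sigma_r$ and $(1+\delta)r\gamma\le1$. Let the blocks be the groups of equal $\sigma_i$, and put
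\[
w_i:=\max\{1-\xi/\sigma_i^2,\,0\}.
\]
Let $\xi$ decrease from $\sigma_1^2$ to a small $\xi_\star>0$. When $\xi$ reaches $\sigma_i^2$, add the block containing $i$. This divides the curve into at most $r$ stages. We have $(1-w_i)\sigma_i^2=\xi$ for $i\le k$, and $\mathsf D=\sum_l\min(\xi,\sigma_l^2)\le r\xi$. Since $r\gamma<1$, all these weights are admissible.

Each stage contributes three pieces to the schedule.
\begin{itemize}
\item[i)] The new columns are appended and have the ridge $m^2$ for $C\log m$ iterations, while the old columns keep their ridge. Proposition~\ref{prop:phase1} applies.
\item[ii)] The parameters $\omega(p_1),\dots,\omega(p_\ell)$ are used for $t_0$ iterations each. Proposition~\ref{prop:phase2} applies, with $\varrho'$ the radius in (C1) for $\hat V_\ell$.
\item[iii)] The parameter $\omega(p_\ell)$ is kept for $C\log m$ more iterations. By (C1), the algorithm ends within $m^{-2}$ of $\hat V_\ell$, as the next stage requires.
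\end{itemize}
After the last stage, all ridges are set to zero. For small $\xi_\star$, inequality \eqref{eq:end} and Proposition~\ref{prop:phase3} give \eqref{eq:conv}.

This schedule depends only on $m$ and the reference value, and it works for all parameters in a neighborhood of that value. A finite subcover of the compact set of reference values gives the list.
\end{proof}

\section{Discussion}

With a vanishing ridge, randomly initialized ALS recovers matrices of fixed rank at the degrees-of-freedom limit in logarithmically many iterations. Although the data are noiseless, the reconstruction error acts on the iterates like Gaussian noise, and the ridge is what suppresses it.

Our constants are not explicit, and the rank and the condition number must stay bounded as the dimension grows. The proof also relies on the measurements being Gaussian. Finally, we prove nothing about the threshold of ALS with $\mu_t=0$ throughout. The experiments of \cite{LS} suggest that for square matrices it is strictly larger than one. A proof of this would show that the ridge is necessary.

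\appendix

\section{Proofs for the auxiliary problem}\label{app:denoise}

\subsection{Proof of Lemma~\ref{lem:J}}

Let $\mathcal M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ be the symmetric dilation of $M$. The sum of $s_iu_iv_i^\top$ over one block is the upper right part of $\frac1{\pi\mathrm i}\oint z(z-\mathcal M)^{-1}dz$, where the contour encloses the singular values of that block. So $\eta_w$ is smooth. Its derivative in a direction with dilation $\mathcal Z$ is obtained from the integrals $\frac1{\pi\mathrm i}\oint z(z-\mathcal M)^{-1}\mathcal Z(z-\mathcal M)^{-1}dz$. If the gaps are at least $c$, the resolvents on the contours are bounded and Lipschitz in the spectral norm. This proves the claims on $\|J\|$ and on the Lipschitz continuity of $\eta_w$ and $J$.

The formula for the eigenvalues is standard \cite{CST}. It follows from the orthogonal equivariance of $\eta_w$, as follows. Rotating $(u_i,u_j)$ and $(v_i,v_j)$ by equal or opposite angles moves $M$ in the direction $(s_i\mp s_j)(u_iv_j^\top\pm u_jv_i^\top)$. It moves $\eta_w(M)$ in the same direction, with the factor $w_is_i\mp w_js_j$. Changing $s_i$, or rotating $u_i$ towards $u_j$ with $j>n_2$, gives the eigenvalue $w_i$. Coinciding or zero singular values are covered by continuity. The identity $\nabla\Phi_w=\eta_w$ follows from $\nabla s_i=u_iv_i^\top$.

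Finally, $\eta_w(M)$ has rank at most $k$, and $J$ has rank at most $k(n_1+n_2)\le Cm$. Hence $\stat$ is Lipschitz too. \qed

\subsection{Proof of Lemma~\ref{lem:spike}}

It suffices to prove convergence in probability along sequences on which $m\to\infty$, the parameter tends to the reference value, and $(x,w)$ converges. Indeed, the set of $G$ with deviation at most $\tau/2$ then has probability at least $1/2$. By Lemma~\ref{lem:J}, the deviation is at most $\tau$ on the $c\tau\sqrt m$-neighborhood of this set. Gaussian isoperimetry gives the claim.

Let $n_1\ge n_2$, $E=\sqrt{x/m}\,G$, and $M=\Xs+E$. If $\alpha_2>0$, then $s_i(M)\to z_i$ for $i\le r+1$ by \cite[Section~3.1]{BGN}. If $\alpha_2=0$, the same follows from $\|M^\top M-\Xs^\top\Xs-SI\|\to0$.

We apply this with $p\Xs$ in place of $\Xs$, for $p$ near one, and get
\[
\Phi_w(p\Xs+E)\to\frac12\sum_iw_i\Big(p^2\sigma_i^2+S+\frac P{p^2\sigma_i^2}\Big).
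\]
By Lemma~\ref{lem:J}, the second derivative of the left side in $p$ is $C$-Lipschitz. So the first two derivatives converge as well:
\[
\ip{\Xs,\eta_w(M)}\to\sum_iw_i(\sigma_i^2-P/\sigma_i^2),\qquad\ip{\Xs,J\Xs}\to\sum_iw_i(\sigma_i^2+3P/\sigma_i^2).
\]
Since $J\eta_w(M)=\eta_{w^2}(M)$, expanding the squares gives $\|\Delta\|_F^2\to\mathsf R$ and $\ip{\Delta,J\Delta}\to\mathsf K$.

Let $\mathcal G$ be the dilation of $E$. By Lemma~\ref{lem:J} and the interlacing of singular values,
\[
\frac1m\tr J^l=\frac1m\sum_{i\le k}(w_iz_i)^l\tr(z_i-\mathcal G)^{-l}+o(1),\qquad l=1,2.
\]
For $z^2=\varsigma+S+P/\varsigma$ with $\varsigma>\sqrt P$, the Marchenko--Pastur law gives
\[
\frac xm\,z\tr(z-\mathcal G)^{-1}\to S+\frac{2P}\varsigma.
\]
For $\alpha_2=0$ this is immediate, since all but $o(m)$ eigenvalues of $\mathcal G$ vanish. Applying $1-z\frac d{dz}$ to these analytic functions yields
\[
\frac xm\,z^2\tr(z-\mathcal G)^{-2}\to S+\frac{2P}\varsigma+\frac{4Pz^2}{\varsigma^2-P}.
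\]
Setting $\varsigma=\sigma_i^2$ gives $\mathsf T_1$ and $\mathsf T_2$. \qed

\subsection{Proof of Lemma~\ref{lem:state}}

Write $\bar w_i=1-w_i$. For $0<x\le\mathsf D$ and $i\le k$, admissibility gives
\begin{equation}\label{eq:SP}
S<\bar w_i\sigma_i^2,\qquad4P\le S^2<\bar w_i^2\sigma_i^4.
\end{equation}
In particular, $\sigma_k^4>P$.

\medskip\noindent\textbf{Existence:}
By \eqref{eq:SP},
\[
\mathsf R_i\le\bar w_i\sigma_i^2\Big(1-w_i\bar w_i+w_i\bar w_i\frac{2+w_i}4\Big)\le\bar w_i\sigma_i^2,
\]
and this also holds for $i>k$. So the convex quadratic $\mathsf R-x$ is positive at $0$ and nonpositive at $\mathsf D$. Let $x(w)$ be its smallest positive root. At this root,
\[
x\,\partial_x(\mathsf R-x)=\sum_i\big(w_i(2+w_i)P/\sigma_i^2-\bar w_i^2\sigma_i^2\big)<0,
\]
so $x(w)$ is smooth. Put $\beta:=1-\mathsf T_1\le1$. Then
\[
x\beta=\sum_i(\mathsf R_i-w_id_i)=\sum_i\big(\bar w_i^2\sigma_i^2-w_i\bar w_iS+w_i^2P/\sigma_i^2\big)>0,
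\]
and we set $b(w):=1/\beta$.

\medskip\noindent\textbf{Part (a):}
By \eqref{eq:SP}, $z_i^2\le\sigma_i^2(1+\bar w_i/2)^2$ for $i\le k$. Therefore
\[
\frac{4w_i^2Pz_i^2}{\sigma_i^4-P}\le\bar w_i^2\sigma_i^2\cdot w_i^2\,\frac{1+\bar w_i/2}{1-\bar w_i/2}<\bar w_i^2\sigma_i^2\le\mathsf R_i-w_i^2d_i.
\]
Summing gives $x\mathsf T_2<\mathsf R=x$. Next, since $\bar w_i+w_i^2\ge3/4$,
\[
\bar w_i\mathsf R_i>\bar w_iS(\bar w_i+w_i^2)\ge\tfrac34\bar w_iS\ge3P/\sigma_i^2\qquad(i\le k).
\]
Summing gives $\mathsf K<\mathsf R$.

\medskip\noindent\textbf{Part (b):}
For fixed $\omega$ we have $\beta\,\partial_\beta w_i=w_i\bar w_i$. Define the nonnegative numbers
\[
p:=\frac1x\sum_iw_i\frac P{\sigma_i^2},\qquad g:=\frac1x\sum_iw_i\bar w_id_i,\qquad h:=\frac1x\sum_iw_i\bar w_i^2z_i^2.
\]
For $i\le k$ one has $\mathsf R_i=\bar w_i^2z_i^2+(2w_i-1)d_i+P/\sigma_i^2$ and $x\,\partial_x\mathsf R_i=w_i^2d_i+4w_iP/\sigma_i^2$. At the solution, it follows that
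\begin{align*}
x\,\partial_x(1-\beta-\mathsf T_1)&=-2p,&\beta\,\partial_\beta(1-\beta-\mathsf T_1)&=-(\beta+g),\\
\partial_x(\mathsf R-x)&=4p-\beta-g,&\tfrac\beta x\,\partial_\beta(\mathsf R-x)&=2(g-h),
\end{align*}
and that $1-\mathsf K/x=\beta+2g-h-4p$. The determinant of these four derivatives is
\[
4p(\beta+h)-(\beta+g)^2=-(g-h)^2-(\beta+h)(1-\mathsf K/x),
\]
which is negative by (a). \qed

\section{Proof of Lemma~\ref{lem:wishart}}\label{app:wishart}

Since $Q_0$ is the identity on the kernel of $\Sigma$, we may assume that $\Sigma$ is invertible and $N\le C_0m$. Put $a=\tr\Sigma^2/m$ and $\zeta=\tr\Sigma/m-1+1/b$.

\medskip\noindent\textbf{The smallest eigenvalue:}
Gordon's inequality \cite{Gor} and Gaussian concentration give the following. For a closed subset $K$ of the unit sphere, $\epsilon>0$, and large $m$, with probability at least $1-e^{-c\epsilon^2m}$,
\[
\min_{v\in K}\|Wv\|\ge1-\epsilon-m^{-1/2}\,\E\max_{v\in K}\ip{g,v},\qquad g\sim\mathcal N(0,I).
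\]
Take $K_\ell=\{v:\|v\|=1,\ v^\top\Sigma^{-1}v\le\ell\}$ and a small $\chi>0$. The set $K_\ell$ lies in the ellipsoid $v^\top(\Sigma^{-1}-\chi)v\le\ell-\chi$. So the last term above is at most $\sqrt{(\ell-\chi)\vartheta}$, where
\[
\vartheta:=\tfrac1m\tr\Sigma(I-\chi\Sigma)^{-1}\le1-1/b+\zeta+\chi a+C\chi^2.
\]
For $v\in K_\ell$, the Cauchy--Schwarz inequality gives
\[
(1-\epsilon)^2\le\big(\|Wv\|+\sqrt{(\ell-\chi)\vartheta}\big)^2\le(1/b+\vartheta)\big(b\|Wv\|^2+\ell-\chi\big).
\]
If first $\chi$ and then $\epsilon$ and $|\zeta|$ are small enough, it follows that
\[
b\|Wv\|^2+\ell-1\ge\chi(1-a)-C\chi^2-|\zeta|-2\epsilon\ge c.
\]
Using this on a fine finite grid of values $\ell\le2$, we obtain
\[
b\|Wv\|^2+v^\top\Sigma^{-1}v-1\ge c_1\,v^\top\Sigma^{-1}v
\]
for all unit vectors with $v^\top\Sigma^{-1}v\le2$. For the other unit vectors this is trivial if $c_1\le1/2$. The left side is the quadratic form of $Q_0$ at $\Sigma^{-1/2}v$, so $Q_0\succeq c_1I$.

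\medskip\noindent\textbf{The expected determinant:}
Let $\Sigma=\diag(\lambda_i)$. A principal minor of $W^\top W$ of order $j$ has expectation
\[
\frac{(m-1)(m-2)\cdots(m-j)}{m^j}=\frac{m!}{m^m}\,\frac1{2\pi\mathrm i}\oint e^{mz}z^{j-m}\,dz.
\]
Expanding $\det Q_0$ in these minors gives
\[
\E\det Q_0=\frac{m!}{m^m}\,\frac1{2\pi\mathrm i}\oint e^{mz}z^{-m}\prod_i(1-\lambda_i+b\lambda_iz)\,dz.
\]
We integrate over $z=(1+\xi)/b$ with $|1+\xi|=1$, where $\operatorname{Re}\xi=-|\xi|^2/2$. From $\log|1+\lambda\xi|\le\lambda\operatorname{Re}\xi+\lambda^2|\xi|^2/2$ we get
\[
\log\Big|e^{mz}\prod_i(1+\lambda_i\xi)\Big|\le\frac mb-\frac m2|\xi|^2(1+\zeta-a)\le\frac mb.
\]
Hence $\E\det Q_0\le C\sqrt m\exp(m(\log b-1+1/b))$.

\medskip\noindent\textbf{Passing to $\Theta$:}
We have $\log\Theta=\tr\psi(Q_0)$ with $\psi(\lambda)=\log\max(|\lambda|,c_1)$. The gradient with respect to $W$ is $2bW\Sigma^{1/2}\psi'(Q_0)\Sigma^{1/2}$. Its squared Frobenius norm is at most
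\[
C\tr\big[\psi'(Q_0)(Q_0-I+\Sigma)\psi'(Q_0)\big]\le Cm,
\]
because $\psi'(\lambda)^2(1+|\lambda|)$ is bounded. (The two corners of $\psi$ are handled by smoothing.) So $\log\Theta$ is a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt m\,W$. Gaussian concentration and Jensen's inequality give $(\E\Theta^2)^{1/2}\le C\,\E\Theta$. Finally, $|\det Q_0|\le\Theta$, and $\det Q_0=\Theta$ if $Q_0\succeq c_1I$. Thus
\[
\E\Theta\le\E\det Q_0+2e^{-cm/2}(\E\Theta^2)^{1/2}.
\]
For large $m$, these two bounds give $(\E\Theta^2)^{1/2}\le C\,\E\det Q_0$. \qed

\section{Proof of Lemma~\ref{lem:als}}\label{app:als}

We identify $\mu$ and $\omega$ with diagonal matrices and write $\hat X=\eta_w(M)$.

\medskip\noindent\textbf{Part (a):}
Given a frame $V$, the minimizer $L$ of the first half-step satisfies $\A^*(y-\A(LV^\top))V=L\mu$. With $L=\tilde L\omega$, this becomes
\begin{equation}\label{eq:normal}
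\tilde L(I-\omega)+H(\tilde L\omega V^\top)V=\A^*(y)V,
\end{equation}
and the next frame is $\GS(\tilde L)$. This description also makes sense when some $\omega_i$ vanish.

On $\W$ we have $\omega_i\le1-c$. Pairing \eqref{eq:normal} with $L$ bounds $\|L\|_F$ by $C$ times the norm of the right side. By \eqref{eq:bounded}, the equation then bounds $\|\tilde L\|_F$ in the same way. So the linear map on the left has a bounded inverse. By \eqref{eq:bounded}, both sides have bounded derivatives in $(V,\omega,y)$.

At $V=\hat V$, equation \eqref{eq:sol} shows that the solution has the columns $(1-w_i+bw_i)s_iu_i/b$. They are orthogonal, with lengths between $c$ and $C$. Hence $\GS$ has bounded derivatives near this matrix and maps it to $(u_1,\dots,u_k)$. The second half-step is symmetric, which proves (a). For $M=\Xs$ and $\omega=I$, the bounded inverse at $\hat V$ comes from $Q\succeq c'I$, and it persists nearby by \eqref{eq:bounded}.

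\medskip\noindent\textbf{A descent inequality:}
Let $\mu_1\le\dots\le\mu_k$ be finite and constant on blocks, and put
\[
f(V):=\min_L\ \frac12\|y-\A(LV^\top)\|^2+\frac12\sum_i\mu_i\|Le_i\|^2.
\]
Write the minimizer as $L=U\Gamma$, with $U=\GS(L)$ and $\Gamma$ upper triangular. Put $X=LV^\top$ and $B=\A^*(y-\A(X))$.

In the second half-step, the same $X$ is represented by the candidate $V\Gamma^\top$. This changes the penalty from $\frac12\sum_{i\le j}\mu_j\Gamma_{ij}^2$ to $\frac12\sum_{i\le j}\mu_i\Gamma_{ij}^2$. The negative gradient at this candidate is $g:=B^\top U-V\Gamma^\top\mu$, and the Hessian has norm at most $C+\mu_k$. Like the first orthonormalization, the second one cannot increase the penalty. Therefore
\begin{equation}\label{eq:descent}
f(V)-f(\Psi_\omega(V))\ge\frac12\sum_{i<j}(\mu_j-\mu_i)\Gamma_{ij}^2+\frac{\|g\|_F^2}{2(C+\mu_k)}.
\end{equation}

\medskip\noindent\textbf{Part (b):}
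Apply \eqref{eq:descent} at the fixed point $V'$, with the ridge $\mu$ that belongs to $w'$. This ridge increases strictly from block to block. So $\Gamma$ is block diagonal and $g=0$. With $b'=b(w')$ and $M':=X+b'B$, we obtain
\[
M'V'=U\Gamma(I+b'\mu),\qquad M'^\top U=V'\Gamma^\top(I+b'\mu).
\]
Thus the blocks of $U$ and $V'$ span singular subspaces of $M'$, and $X=M'V'\diag(w')V'^\top$.

By (a) and \eqref{eq:bounded}, $\|X-\hat X\|_F+\|M'-M\|\le Ch$. So the singular values of $M'$ on each block, and on the complement of all blocks, are within $Ch$ of those of $M$. Since the gaps of $M$ are at least $c$, they appear in the same order. Hence $X=\eta_{w'}(M')$, and $M'$ is a solution for $w'$ with frame $V'$. It is $(\tau+Ch)$-typical by Lemma~\ref{lem:J}.

\medskip\noindent\textbf{Part (c):}
Now $\mu_k\le C$. Let $V$ be near $\hat V$, with columns $v_i$, and put $Z=X-\hat X$. Using $b\mu_i=1/w_i-1$ and \eqref{eq:sol}, we obtain the identity
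\[
b\big(f(V)-f(\hat V)\big)=\tfrac12\ip{Z,(bH-I)Z}+\mathcal D,\qquad\mathcal D:=\frac12\sum_i\frac{\|Xv_i\|^2}{w_i}-\ip{M,X}+\Phi_w(M).
\]
For every matrix $M'$, completing the square and Ky Fan's inequality give
\[
\frac12\sum_i\frac{\|Xv_i\|^2}{w_i}\ge\ip{M',X}-\frac12\sum_iw_i\|M'v_i\|^2\ge\ip{M',X}-\Phi_w(M').
\]
Take $M'=M$ in the first inequality. At the end of each block, both the weights and the singular values drop by at least $c$. Summation by parts therefore gives $\mathcal D\ge c\dist(V,\hat V)^2$.

Next let $V\to\hat V$. Then $Z=Z_T+O(\dist^2)$, with $Z_T\in T$ of size $O(\dist)$. By Lemma~\ref{lem:J}, $J$ is invertible on $T$. Taking $M'=M+J^{-1}Z_T$ in the second inequality and expanding $\Phi_w$ gives
\[
\mathcal D\ge\tfrac12\ip{Z_T,J^{-1}Z_T}-o(\dist^2).
\]
We may assume $c'\le1$. The bound $Q\succeq c'I$ says that $\ip{Z_T,(bH-I)Z_T}\ge-(1-c')\ip{Z_T,J^{-1}Z_T}$. Together these estimates yield
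\[
b\big(f(V)-f(\hat V)\big)\ge c'\mathcal D-o(\dist^2)\ge c\dist(V,\hat V)^2.
\]
So $\hat V$ is a local minimizer of $f$, with Hessian at least $cI$. By (a), the Hessian is at most $CI$. In particular, $\|\nabla f(V)\|^2\ge c(f(V)-f(\hat V))$ near $\hat V$.

Every unit tangent vector at $V$ has the form $\Xi V$, with $\Xi$ antisymmetric and $\|\Xi\|_F\le C$. Differentiating at fixed $L$ shows that the derivative of $f$ in this direction is $-\ip{B^\top X,\Xi}$. Now
\[
B^\top X=g\,\Gamma V^\top+V\Gamma^\top\mu\Gamma V^\top,
\]
and the last term is symmetric. Hence $\|\nabla f(V)\|\le C\|g\|_F$. With \eqref{eq:descent}, this gives
\[
f(\Psi_\omega(V))-f(\hat V)\le(1-c)\big(f(V)-f(\hat V)\big)
\]
near $\hat V$. Letting $V\to\hat V$, we see that $D\Psi_\omega(\hat V)$ has norm at most $\sqrt{1-c}$ in the norm defined by the Hessian of $f$. The same proof applies to $M=\Xs$ with $w_i=b=1$. \qed

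\end{document}
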